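\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\adep}{\alpha_{\mathrm{dep}}}
\newcommand{\absp}{\alpha_{\mathrm{bs}}}
\newcommand{\atar}{\alpha_{\mathrm{tar}}}

\title{Weighted Station Assignment:\\
Departure-Paid Reallocation and Bounded-Space Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Station Assignment (SA), clients that arrive and depart must transmit periodically to stations of limited bandwidth, and few stations should be active. Halper, Mosteiro, Rossikova and Wong let a protocol reallocate clients, provided that each reallocation costs at most $\beta$ times the weight that has departed since the previous one. They left open general lower bounds, arbitrary client weights, and stations of different capacities.

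We determine the power of their rule under arbitrary weights, for every packing problem with finitely many station types and a bounded number of clients per station. The optimal asymptotic ratio of deterministic protocols with constant $\beta$, and with an additive term logarithmic in the range of the weights, equals the optimal asymptotic ratio of deterministic \emph{bounded-space} online algorithms. Both equal the best ratio that a single weighting function can certify.

For weighted SA we find the thresholds of both parameters, letting the additive term also depend on the ranges of laxities and bandwidths. With identical stations, every ratio above $1.69103\ldots$ is attainable with every $\beta>1$. No ratio below it is attainable with constant $\beta$, even with randomization, and no constant ratio is attainable deterministically with $\beta<1$. We give the exact ratio for any finite set of capacities. The ratio is the same when the weight is a fixed function $f$ of the laxity $w$, unless $f(w)=\Theta(1/w)$. In that case, for identical stations, it lies between $1.54278$ and $1.58889$.
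\end{abstract}

\section{Introduction}

Consider mobile devices, such as medical sensors, that must report regularly to fixed access points. The devices, or \emph{clients}, come and go without notice. Each has a \emph{laxity}, which is the longest time it may wait between transmissions, and a \emph{bandwidth}. Clients that transmit to the same access point, or \emph{station}, in a time slot share its capacity. The operator wants to keep few stations switched on. Departures leave stations partly empty, and to switch these off the operator must \emph{reallocate} their remaining clients. The cost of moving a client is its \emph{weight}.

Halper, Mosteiro, Rossikova and Wong~\cite{HMRW} evaluate a protocol for this Station Assignment problem (SA) by two numbers. The first, $\alpha$, compares the number of active stations at every moment with the minimum for the clients then present. The second, $\beta$, compares the cost of each reallocation event with the weight that has departed since the previous event. This differs from the usual notion of recourse in two ways: arrivals earn no credit, and unused credit expires at each event. We call such protocols \emph{departure-paid}. When the weight of a client is the reciprocal of its laxity, the protocol of~\cite{HMRW} has $\beta=3$ and ratio $4$, up to an additive term that depends on the ranges of laxities and bandwidths. That paper closes by asking for lower bounds on general protocols, and for extensions to weighted clients and to different capacities.

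We show that, for arbitrary weights, the answer comes from a much older model. An online packing algorithm uses \emph{bounded space} if it keeps only a constant number of bins open and never returns to a closed one. We prove that deterministic departure-paid protocols and deterministic bounded-space algorithms have the same optimal asymptotic ratio. This holds for every packing problem with finitely many station types and a bounded number of clients per station, when the protocol has constant $\beta$ and an additive term logarithmic in the range of the weights.

Neither model contains the other. A departure-paid protocol may place a client in any active station, and may move any constant multiple of the departed weight. A bounded-space algorithm never faces a departure. It may also use its whole history, so its guarantee need not survive when separate copies of it are run on parts of the input.

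\parhead{Previous work}
When every client needs a full station, SA is the Windows Scheduling problem. If $H$ is the sum of the reciprocal laxities, then $H+O(\log H)$ stations suffice offline~\cite{BL} and $H+O(\sqrt H)$ suffice online~\cite{BLT}. Chan and Wong~\cite{CW} allow departures and compare with the peak load. Farach-Colton, Leal, Mosteiro and Thraves~\cite{FLMT} compare with the current load and charge one unit per reallocation, amortized over arrivals and departures. The only lower bounds in~\cite{HMRW} that apply to all protocols are those inherited from bin packing.

\parhead{SA and other packing problems}
When all laxities are $1$, SA is bin packing. The optimal asymptotic online ratio is then between $1.54278$~\cite{BBDELlow} and $1.57829$~\cite{BBDELup}. In bounded space it is exactly
\[
h_\infty=1+\tfrac12+\tfrac16+\tfrac1{42}+\cdots=1.69103\ldots,
\]
as shown by Lee and Lee~\cite{LL}. Optimal bounded-space algorithms are also known for bins of several sizes~\cite{Csirik,SeidenVar} and for boxes~\cite{EvS}. All of them are analyzed with weighting functions, a method that goes back to the analysis of First Fit~\cite{JDUGG}.

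If arrivals also pay for repacking, the optimal ratio of dynamic bin packing with unit weights is about $1.3871$~\cite{FFR,GGKW}. For arbitrary weights, Gupta, Guruganesh, Kumar and Wajc~\cite{GGKW} show that it is at least the online ratio and at most $1.589$, and they conjecture that it equals the online ratio. Theirs is the work closest to ours. Our results show that departure-paid bin packing is strictly harder.

Buchbinder et al.~\cite{BFMMN} use bounded-space algorithms to minimize the usage time of bins without reallocation. They approach the ratio $h_\infty$ when lifetimes and the average load are known and that load is large. To run separate copies of an algorithm, they require it to be decomposable. The loss from packing groups of items separately has also been studied as the price of clustering~\cite{AESV}. There the separation is part of the problem, whereas here an adversary has to force it.

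\section{Our Results}

All ratios below are asymptotic, and protocols are deterministic unless we say otherwise. Section~\ref{sec:def} specifies the additive terms.

\begin{itemize}
\item Our main theorem (Theorem~\ref{thm:main}) applies to every packing problem with finitely many station types and a bounded number of clients per station. It states that three ratios are equal: the optimal ratio of departure-paid protocols for arbitrary weights in $[1,\Delta]$, with constant $\beta$ and additive term $O(1+\log\Delta)$; the optimal bounded-space ratio; and the best ratio certified by a weighting function. In particular, the weighting-function method is complete for bounded-space algorithms in these problems. The theorem makes no claim about running time.

\item For SA with arbitrary weights and any finite set of station types, we determine the attainable pairs $(\alpha,\beta)$ up to the boundary (Theorem~\ref{thm:sa}). They form the quadrant $\alpha>h$, $\beta>1$, where $h$ is given by a formula and equals $h_\infty$ for identical stations. Here the additive term may also depend on the ranges of laxities and bandwidths. Thus no constant reallocation budget beyond $1+\varepsilon$ improves the ratio.

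\item For SA, the lower bound $h$ also holds for randomized protocols whose credit never expires (Lemma~\ref{lem:rand}).

\item If the weight is a fixed function $f$ of the laxity, the optimal ratio is still $h$ unless $f(w)=\Theta(1/w)$ (Theorem~\ref{thm:cost}). This covers unit costs. For the cost $1/w$ of~\cite{HMRW} and identical stations, we lower the ratio from $4$ to $1.58889+\varepsilon$, with a larger constant $\beta$.
\end{itemize}

The lower bound in the main theorem has two parts. The first combines adversaries against individual weighting functions into one adversary against the optimum. It uses compactness and the idea of Blackwell approachability~\cite{Blackwell,ABH}, implemented with online gradient steps~\cite{Zinkevich}. The second part is an extremal argument. With $L$ levels of weight, it forces $\Omega(L)$ groups of clients onto almost disjoint sets of stations. Geometrically spaced weights are used to freeze items in~\cite{GGKW}, and items of geometrically increasing duration are used to force new bins in~\cite{AV}.

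\section{Definitions}\label{sec:def}

\parhead{Model}
A \emph{station model} consists of a nonempty, possibly infinite, set $X$ of client \emph{kinds}, a finite set $J$ of station \emph{types}, and an integer $N$. Type $j$ has a \emph{price} $\kappa_j\in[1,\kappa]$ and a family $\F_j$ of multisets over $X$, which are the groups of clients that one such station can serve. Each $\F_j$ is closed under removing clients, and its members have at most $N$ elements. Every kind can be served alone by some type. Stations of each type are in unlimited supply. A client $c$ has a kind and a weight $r_c>0$.

\parhead{Notation}
An \emph{assignment} places clients in stations so that each station of type $j$ holds a member of $\F_j$. A nonempty station is \emph{active}. The \emph{usage} $S$ is the total price of the active stations, and $\OPT(I)$ is the minimum usage for a multiset $I$ of clients. Note that $|I|/N\le\OPT(I)\le\kappa|I|$. For a function $p$ on $X$, we write $p(I)$ for its sum over $I$. Logarithms are to base $2$ unless a base is shown.

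\parhead{Problem}
In SA, type $j$ has a capacity $B_j$, and we put $B=\max_jB_j$. A kind is a pair $(b,w)$, with bandwidth $b\in[b_{\min},B]$ and laxity $w\in\{1,\dots,w_{\max}\}$, where $b_{\min}>0$. A multiset belongs to $\F_j$ if it has an infinite schedule in which each client $c$ transmits at least once in every $w_c$ consecutive slots, and the bandwidths transmitted in each slot sum to at most $B_j$. This is a station model with $N=\lfloor Bw_{\max}/b_{\min}\rfloor$. \emph{Identical stations} means a single type, of capacity and price $1$. As in~\cite{HMRW}, the laxity of a client may be stretched when it is reallocated.

\parhead{Algorithms}
An input is a finite sequence of steps, each consisting of one arrival or one departure. The kind and weight of a client are revealed when it arrives. A \emph{protocol} maintains an assignment of the clients present, without knowing the future. A step in which it moves a previously placed client is an \emph{event}. The \emph{credit} is the total weight that has departed since the last event, or since the start if there was none.\footnote{In~\cite{HMRW} a slot may contain several operations, and a client stays for at least its laxity. Our lower bounds are unaffected by putting $w_{\max}$ idle slots after each step. Our protocols can process the operations of a slot one by one, with Lane Reallocation testing for the end of an epoch once per slot. We set the scaling factor $\rho$ of~\cite{HMRW} to $1$.}

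An \emph{online algorithm} receives only arrivals and never moves a client. It uses \emph{bounded space} if, for some constant $k$, it keeps at most $k$ active stations open, places each client in an open or a new station, and never reopens a station. Let $\absp$ be the infimum of the $\alpha>0$ for which some deterministic bounded-space algorithm guarantees $S\le\alpha\,\OPT+O(1)$.

\parhead{Performance Metric}
For an event at step $t$, let $\mathcal R(t)$ be the weight moved, and let $\mathcal D(t)$ be the credit just before the move, including any departure at step $t$. A pair $(\alpha,\beta)$ of positive numbers is \emph{attainable} in a station model if there is a constant $C$ with the following property. For every $\Delta\ge1$, some deterministic protocol satisfies, on all inputs with weights in $[1,\Delta]$,
\begin{align}
S&\le\alpha\,\OPT+C(1+\log\Delta)&&\text{after every step,}\label{eq:use}\\
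\mathcal R(t)&\le\beta\,\mathcal D(t)&&\text{at every event.}\label{eq:move}
\end{align}
Here $\OPT$ refers to the clients currently present. Let $\adep$ be the infimum of the $\alpha$ for which some pair $(\alpha,\beta)$ is attainable. In~\cite{HMRW} the additive term is absorbed into $\alpha$, while we keep it separate.

Fix the station types. A pair is \emph{attainable for SA} if it is attainable for all $b_{\min}$ and $w_{\max}$. Thus $C$ may depend on these two parameters, but $\alpha$ and $\beta$ may not. For a positive function $f$ on the positive integers, we similarly consider only inputs with $r_c=f(w_c)$, and allow any additive term that depends on $b_{\min}$ and $w_{\max}$. We write $\alpha_f$ for the infimum of the ratios that are then attainable for SA with some $\beta$.

\parhead{Tariffs}
Since clients already have weights, we call weighting functions \emph{tariffs}. A function $p:X\to[0,\infty)$ is an \emph{$\alpha$-tariff} if $p(Q)\le\alpha\kappa_j$ for all $j$ and all $Q\in\F_j$. Summing over the stations of an optimal assignment gives $p(I)\le\alpha\,\OPT(I)$.

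A \emph{certificate} for $\alpha$ consists of an integer $K\ge1$, an $\alpha$-tariff $p$, and a deterministic online algorithm $\mathcal A$ whose usage is at most $p(I)$ on every sequence $I$ of exactly $K$ clients. Let $\atar$ be the infimum of the $\alpha$ that have a certificate.

Let $p_0(x)$ be the lowest price of a station that can serve kind $x$. If $p_0$ is an $\alpha$-tariff, then giving each client its own cheapest station yields a certificate with $K=1$. Hence $\atar\le N\kappa$, and $p_0$ is not an $\alpha$-tariff for any $\alpha<\atar$.

For SA, define
\[
u(b)=\min_{j:B_j\ge b}\frac{\kappa_j}{\lfloor B_j/b\rfloor},
\qquad
h=\sup\Bigl\{\frac{u(b_1)+\dots+u(b_s)}{\kappa_j}:\ b_1+\dots+b_s\le B_j\Bigr\},
\]
where the supremum is over all $j$, all $s$ and all positive $b_1,\dots,b_s$. It is finite because $u(b)\le2\kappa b/B$. For identical stations $h=h_\infty$~\cite{LL}. The \emph{harmonic tariff} of a client is $p^*(c)=u(b_c)/w_c$.

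\section{Algorithms}

\parhead{Block Reallocation}
This protocol works in any station model, given a certificate $(K,p,\mathcal A)$. Class $i$ consists of the clients with weight in $[2^i,2^{i+1})$. Each class is kept in a list, which is cut into \emph{blocks} of $K$ consecutive clients, the last possibly shorter. Every block has its own stations, and is assigned as $\mathcal A$ would assign it from an empty start.

An arriving client is appended to its list and placed by $\mathcal A$. When a client $c$ departs and is not last in its list, the last client takes its position, and the block that contained $c$ is reassigned by running $\mathcal A$ again. No other client has to move, because removing the last client of an online run leaves an online run.

\parhead{Harmonic Reallocation}
This protocol is for SA and has a parameter $\varepsilon>0$. It combines the size classes of~\cite{LL,Csirik} with the replacement rule of~\cite{FLMT}. For a client $c$, let $j$ be a type attaining the minimum in $u(b_c)$, and let $k_c=\lfloor B_j/b_c\rfloor$. The class of $c$ is
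\[
(j,a_1,a_2,a_3)=\bigl(j,\lfloor\log_{1+\varepsilon}k_c\rfloor,
\lfloor\log_{1+\varepsilon}w_c\rfloor,\lfloor\log_{1+\varepsilon}r_c\rfloor\bigr).
\]
Put $k=\lceil(1+\varepsilon)^{a_1}\rceil$ and $w=\lceil(1+\varepsilon)^{a_2}\rceil$. Every client of the class satisfies
\begin{equation}\label{eq:round}
k\le k_c<(1+\varepsilon)k,\qquad w\le w_c<(1+\varepsilon)w.
\end{equation}
The class uses its own stations of type $j$. Each has $kw$ \emph{seats}, $k$ for each residue modulo $w$, and a client transmits in the slots of its residue. This schedule is feasible by~\eqref{eq:round}.

Each class has at most one active station that is not full. An arriving client takes a seat there, or opens a station if there is none. When a client leaves a full station and the class has another active station that is not full, one client moves from the latter into the vacated seat.

\parhead{Lane Reallocation}
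This protocol is for identical stations and weights $\Theta(1/w)$. It calls Seiden's online bin packing algorithm \textsc{Harmonic++}~\cite{Seiden} (see also~\cite{HvS}), about which we need three facts. There are a constant $\theta>0$ and a partition of $(\theta,1]$ into finitely many intervals such that:
\begin{enumerate}
\item[(i)] items of size at most $\theta$ are packed by Next Fit in bins of their own;
\item[(ii)] the bins of the other items are determined by the sequence of intervals in which their sizes lie;
\item[(iii)] the asymptotic ratio is at most $1.58889$.
\end{enumerate}
By (ii), a bin of items larger than $\theta$ stays feasible if each is replaced by any size from its interval.

A client is \emph{small} if $b_c\le\theta$, and \emph{large} otherwise. Small clients are placed by Harmonic Reallocation. Large clients are classified by their bandwidth interval and by $a_2$. With $w$ as above, a \emph{lane} holds up to $w$ clients of one class, with distinct residues modulo $w$. A new lane is created only when all lanes of the class are full. It is given to \textsc{Harmonic++} as an item from its interval, and the bins are the stations.

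Departures are handled lazily, as is common in dynamic packing~\cite{GGKW}. A departed client keeps its place as a \emph{ghost}. The current \emph{epoch} ends as soon as the harmonic tariff of the ghosts exceeds $\varepsilon$ times that of the clients present. At that moment the postponed departures of small clients are processed by Harmonic Reallocation, the large ghosts are discarded, and the large clients are reassigned from scratch.

\section{Analysis}

We begin with the negative results for an arbitrary station model. The main theorem follows them, and we then specialize to SA.

\parhead{An adversary against all tariffs}
In the \emph{block game} of length $K$, an adversary presents $K$ clients one at a time. A player places each of them feasibly and irrevocably, starting with no active stations. The \emph{cost} of a play is its final usage. A strategy of the adversary \emph{beats} a function $p$ if every play consistent with it has cost greater than $p(I)$, where $I$ is the multiset presented in that play.

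\begin{lemma}\label{lem:adv}
Let $0<\alpha<\atar$ and $K\ge1$. There are a constant $E$ and a rule that chooses the adversary's strategy in each of a sequence of block games, as a function of the earlier plays, with the following property. For every $T$ and every behavior of the player, the multisets $I_1,\dots,I_T$ presented and the costs of the plays satisfy
\[
\sum_{t=1}^T\cost_t\ \ge\ \alpha\,\OPT(I_1+\dots+I_T)-T-E.
\]
\end{lemma}

\begin{proof}
The set $P$ of $\alpha$-tariffs is a closed subset of $[0,\alpha\kappa]^X$, so it is compact in the product topology. Fix $p\in P$. The player has no strategy that guarantees cost at most $p(I)$, since that would be a certificate for $\alpha$. The game has bounded length, so by backward induction the adversary has a strategy $\tau_p$ that beats $p$.

The player has at most $K+|J|$ options in each move, so finitely many plays are consistent with $\tau_p$. The tariffs beaten by $\tau_p$ are therefore described by finitely many strict linear inequalities, and they form an open neighborhood of $p$. By compactness, there is a finite set $\mathcal T$ of strategies such that every tariff in $P$ is beaten by one of them. Let $Y$ be the finite set of kinds that these strategies can present. Let $P_Y\subseteq\mathbb R^Y$ be the compact convex set of $\alpha$-tariffs that vanish outside $Y$.

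The rule starts with $p_1=0$. In game $t$ it uses a strategy from $\mathcal T$ that beats $p_t$. Let $z_t\in\mathbb R^Y$ count the kinds in $I_t$, so that $\|z_t\|_2\le K$. The next tariff $p_{t+1}$ is the Euclidean projection of $p_t+\eta z_t$ onto $P_Y$, where $\eta=2/K^2$. For every $q\in P_Y$,
\[
\|p_{t+1}-q\|_2^2\le\|p_t-q\|_2^2+2\eta\,(p_t-q)\cdot z_t+\eta^2K^2 .
\]
Sum over $t$, put $z=z_1+\dots+z_T$, and use $\cost_t>p_t\cdot z_t$. This gives
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\cost_t\ \ge\ q\cdot z-T-\tfrac14K^2|Y|\alpha^2\kappa^2 .
\end{equation}

Now consider the linear program that minimizes $\sum_{j,Q}\kappa_jy_{j,Q}$ subject to $\sum_{j,Q}y_{j,Q}\,Q\ge z$ and $y\ge0$. Here $Q$ ranges over the finitely many members of $\F_j$ supported on $Y$, viewed as vectors. Let $V$ be its value. The families are closed under removal, so a function that vanishes outside $Y$ is an $\alpha$-tariff as soon as it satisfies the constraints for these $Q$. Duality therefore gives $\max_{q\in P_Y}q\cdot z=\alpha V$. A basic optimal solution has at most $|Y|$ nonzero variables. Rounding them up and removing surplus clients gives $\OPT(I_1+\dots+I_T)\le V+\kappa|Y|$. The lemma follows from~\eqref{eq:regret} with $E=\frac14K^2|Y|\alpha^2\kappa^2+\alpha\kappa|Y|$.
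\end{proof}

An actual algorithm need not give a block new stations. To \emph{play a strategy against an algorithm}, we first declare some stations \emph{old}. A client of the block that is placed in an old station is \emph{diverted}. We tell the strategy that such a client was placed alone in a new station of the same type. Every other client is reported in its true station, ignoring clients from outside the block. As long as no client of the block is reallocated, the reports form a legal play of the block game, by closure under removal. Moreover,
\begin{equation}\label{eq:report}
\begin{split}
&\text{total price of the non-old stations used by the block}\\
&\qquad\ge\ \cost-\kappa\cdot(\text{number of diverted clients}).
\end{split}
\end{equation}

\begin{lemma}\label{lem:bs}
In every station model, $\absp\ge\atar$.
\end{lemma}

\begin{proof}
Let $0<\alpha<\atar$. Play $T$ blocks of Lemma~\ref{lem:adv} against an algorithm with at most $k$ open stations, declaring old the stations that are active when a block begins. Each block has at most $kN$ diverted clients. By~\eqref{eq:report} and $\OPT\ge KT/N$,
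\[
S\ge\alpha\,\OPT-(1+\kappa kN)T-E\ge\Bigl(\alpha-\frac{N(1+\kappa kN)}{K}\Bigr)\OPT-E .
\]
Let $T\to\infty$ and then $K\to\infty$.
\end{proof}

\parhead{Making the credit expire}
A protocol could save the credit from heavy departures and spend it later on lighter clients. The next lemma lets the adversary prevent this.

Suppose that $p_0$ is not an $\alpha$-tariff. Fix a type $j$ and a multiset $\{x_1,\dots,x_s\}\in\F_j$ with
\[
\gamma=p_0(x_1)+\dots+p_0(x_s)-\alpha\kappa_j>0 .
\]
A \emph{thinning of order $n$} is the following sequence of steps. For each $i\le s$, a group of $nN^2$ clients of kind $x_i$ arrives. Each group then occupies at least $nN\ge ns$ stations. We can therefore select, greedily, $n$ clients from each group so that all $ns$ selected clients are in different stations. The unselected clients of the groups then depart.

The selected clients fit in $n$ stations of type $j$. Hence, if none of them is moved after the selection and at most $m$ other clients are present, the thinning ends with
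\begin{equation}\label{eq:thin}
S-\alpha\,\OPT\ \ge\ n\gamma-\alpha\kappa m .
\end{equation}

\begin{lemma}\label{lem:flush}
Suppose that $p_0$ is not an $\alpha$-tariff. For every $C$ there is a constant $C_1$ such that the following holds for every $\Delta$ and every deterministic protocol satisfying~\eqref{eq:use}. Any input that leaves at most $m$ clients present has a continuation, called a \emph{flush}, in which at most $F=C_1(m+1+\log\Delta)$ clients of weight $1$ arrive and exactly these clients depart, and after which the credit is at most $F$.
\end{lemma}

\begin{proof}
Let $n$ be the least positive integer with $n\gamma>\alpha\kappa m+C(1+\log\Delta)$. Perform a thinning of order $n$ with clients of weight $1$. It must contain an event, or else~\eqref{eq:thin} would contradict~\eqref{eq:use}. Then let the selected clients depart. Only clients of the thinning have departed since that event, and there are at most $nN^3$ of them.
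\end{proof}

\parhead{Separating the blocks}
We now force a departure-paid protocol to keep the blocks of Lemma~\ref{lem:adv} apart. We have no control over the constant $E$, so the number of blocks may have to be very large. To overcome the additive term in~\eqref{eq:use}, we can afford only a constant number of weight levels per block, and this constant must not depend on $K$.

\begin{lemma}\label{lem:dep}
In every station model, $\adep\ge\atar$.
\end{lemma}

\begin{proof}
Suppose that $(\alpha',\beta)$ is attainable with constant $C$, where $\alpha'<\atar$. We may assume that $\beta\ge1$. Fix $\alpha\in(\alpha',\atar)$, and put $\delta=\alpha-\alpha'$ and $\varepsilon=\min\{1,\delta/(4\kappa N)\}$. Choose $K$ so large that
\begin{equation}\label{eq:K}
K\ge\frac{4N}{\delta}\qquad\text{and}\qquad\frac{\delta\varepsilon K}{4N^2}>C\log(5\beta K).
\end{equation}
Take the rule and the constant $E$ of Lemma~\ref{lem:adv} for $\alpha$ and $K$. For a large integer $L$, define
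\[
\lambda=5\beta K,\qquad \omega_\ell=L^2\lambda^\ell\quad(0\le\ell\le L),\qquad\Delta=\omega_L,
\]
and fix the protocol for this $\Delta$. Lemma~\ref{lem:flush} applies with $\alpha'$. For $m=KL$ it gives $F=O(L)$, so $F\le\omega_0$ when $L$ is large.

\medskip\noindent\emph{Construction.}
We build inputs $H_L,H_{L-1},\dots,H_0$, each extending the previous one, where $H_L$ is empty. Each level $\ell=L,\dots,1$ is declared \emph{good} or \emph{bad}. A good level $\ell$ contributes one \emph{kept} block of $K$ clients of weight $\omega_\ell$. We maintain the following invariant.
\begin{quote}
After $H_\ell$, the clients present are exactly the kept blocks of the levels above $\ell$. None of them has ever been moved, and the credit is at most $\omega_0$.
\end{quote}
Let $Z_\ell$ be the set of stations active after $H_\ell$. Let $\tau_\ell$ be the strategy that the rule chooses next, given the reported plays of the blocks kept so far. The \emph{test of level $\ell$} plays $\tau_\ell$ against the protocol, using clients of weight $\omega_\ell$ and declaring old the stations of $Z_\ell$.

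An \emph{$\ell$-detour} is any sequence of steps whose arrivals have weights in $[1,\Delta]$ and total weight at most $2K\omega_{\ell-1}$, and in which no clients other than these arrivals depart. Level $\ell$ is good if there is some $\ell$-detour such that the test of level $\ell$, played after $H_\ell$ and that detour, diverts at most $\varepsilon K$ clients. In this case $H_{\ell-1}$ consists of $H_\ell$, the detour, the test, the departure of the remaining clients of the detour, and a flush. The block of the test is kept. If $\ell$ is bad, we put $H_{\ell-1}=H_\ell$.

Consider any $\ell$-detour after $H_\ell$, followed by the test, the remaining departures and a flush. Throughout these steps the credit is at most
\[
\omega_0+2K\omega_{\ell-1}+\omega_0\le4K\omega_{\ell-1}<\omega_\ell/\beta .
\]
By~\eqref{eq:move}, no client of weight at least $\omega_\ell$ is moved. So the test is a legal play after every $\ell$-detour, and the kept clients stay in place. The flush starts with at most $KL$ clients present and leaves credit at most $F\le\omega_0$. This proves the invariant, and shows that $Z_L\subseteq\dots\subseteq Z_0$.

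\medskip\noindent\emph{A constant fraction of the levels are good.}
Let $G$ be the number of good levels. To bound $G$, extend $H_0$ by playing the tests of all the bad levels, in \emph{increasing} order of level. No client departs in this extension, the credit is at most $\omega_0<\omega_1/\beta$, and every client present has weight at least $\omega_1$. Hence nothing is moved.

Fix a bad level $\ell$, and consider the steps between the end of $H_\ell$ and the test of level $\ell$. They consist of the detours, tests and flushes of the good levels below $\ell$, and the tests of the bad levels below $\ell$. Only clients that arrive in these steps depart in them. Since $\lambda\ge5$, the total weight that arrives is at most
\[
\sum_{i=1}^{\ell-1}\bigl(2K\omega_{i-1}+K\omega_i+\omega_0\bigr)
\le K\Bigl(1+\frac3\lambda\Bigr)\sum_{i=1}^{\ell-1}\omega_i
\le K\,\frac{\lambda+3}{\lambda-1}\,\omega_{\ell-1}\le2K\omega_{\ell-1}.
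\]
These steps therefore form an $\ell$-detour. As $\ell$ is bad, its test places more than $\varepsilon K$ clients in $Z_\ell\subseteq Z_0$.

At the end of the extension, the diverted clients of all the bad levels are in $Z_0$ together. This set has at most $GK$ stations, and each holds at most $N$ clients. Thus $(L-G)\varepsilon K\le NGK$, which gives
\begin{equation}\label{eq:good}
G\ge\frac{\varepsilon L}{2N}.
\end{equation}

\medskip\noindent\emph{The usage after $H_0$.}
For a good level $\ell$, the non-old stations used by its block form the set $Z_{\ell-1}\setminus Z_\ell$. These sets are disjoint. The kept blocks are $G$ consecutive plays of the rule, so~\eqref{eq:report} and Lemma~\ref{lem:adv} give
\[
S\ge\alpha\,\OPT-G-E-\kappa\varepsilon KG .
\]
Compare this with~\eqref{eq:use} for $\alpha'$, and use $\OPT\ge GK/N$, the choices of $\varepsilon$ and $K$, and~\eqref{eq:good}:
\[
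E+C(1+2\log L+L\log\lambda)\ \ge\ \frac{\delta GK}{N}-G-\kappa\varepsilon KG
\ \ge\ \frac{\delta GK}{2N}\ \ge\ \frac{\delta\varepsilon K}{4N^2}\,L .
\]
Neither $E$ nor $\lambda$ depends on $L$. Dividing by $L$ and letting $L\to\infty$ contradicts~\eqref{eq:K}.
\end{proof}

\begin{theorem}\label{thm:main}
In every station model (finitely many station types, at most $N$ clients per station),
\[
\adep=\absp=\atar .
\]
That is, deterministic departure-paid protocols for arbitrary weights in $[1,\Delta]$, with constant $\beta$ and additive term $O(1+\log\Delta)$, have the same optimal asymptotic ratio as deterministic bounded-space online algorithms, and this ratio is the infimum of the ratios that have a certificate.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:bs} and~\ref{lem:dep} give the lower bounds. Let $(K,p,\mathcal A)$ be a certificate for $\alpha$. Under $\mathcal A$, a complete block $I$ has usage at most $p(I)$, and an incomplete block has usage at most $\kappa K$.

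Running $\mathcal A$, and closing all stations and restarting after every $K$ arrivals, is a bounded-space algorithm. It has $S\le\alpha\,\OPT+\kappa K$, so $\absp\le\alpha$.

Block Reallocation has at most $1+\log\Delta$ classes, each with at most one incomplete block. So it satisfies~\eqref{eq:use} with $C=\kappa K$. The departure of $c$ moves at most $K$ clients, each of weight less than $2r_c$. So it satisfies~\eqref{eq:move} with $\beta=2K$, and $\adep\le\alpha$.
\end{proof}

For a kind $x$, let $v(x)$ be the minimum of $\kappa_j/k$ over all $j$ and $k\ge1$ such that $k$ copies of $x$ belong to $\F_j$. Let $\sigma$ be the supremum of $v(Q)/\kappa_j$ over all $j$ and all $Q\in\F_j$.

\begin{corollary}\label{cor:finite}
In every station model $\adep\ge\sigma$, with equality if $X$ is finite.
\end{corollary}

\begin{proof}
Every assignment of $K$ copies of $x$ has usage at least $Kv(x)$. The tariff of any certificate therefore satisfies $p\ge v$, and $\atar\ge\sigma$. If $X$ is finite, keep one open station of the best type for each kind. The usage on $I$ is at most $v(I)+\kappa|X|\le\sigma\,\OPT(I)+\kappa|X|$, so $\absp\le\sigma$. Now apply Theorem~\ref{thm:main}.
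\end{proof}

For infinite $X$ the gap can be large. Suppose that a station of price $1$ serves up to $N$ clients, all of the same kind. Then $\sigma=1$, and First Fit is optimal online. However, a block of $K$ different kinds forces $p(x)\ge1$ for some $x$ in any certificate, so $\adep=N$.

Theorem~\ref{thm:main} also transfers known bounded-space results. For example, consider packing $d$-dimensional boxes with all sides at least $\eta$ into unit cubes, without rotation and with free rearrangement inside a cube. Then $\adep\to h_\infty^d$ as $\eta\to0$. The upper bound comes from the bounded-space algorithms of~\cite{EvS}, whose ratios approach $h_\infty^d$. For the lower bound, take $b_1+\dots+b_s\le1$ with $\sum_i1/\lfloor1/b_i\rfloor$ close to $h_\infty$, and apply Corollary~\ref{cor:finite} to the $s^d$ boxes with sides among the $b_i$.

\parhead{Negative results for SA}
We first record two properties of the harmonic tariff.

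\begin{lemma}\label{lem:avg}
In SA, let $Q\in\F_j$. Then (a) $p^*(Q)\le h\kappa_j$, and (b) if all clients of $Q$ have the same bandwidth, $p^*(Q)\le\kappa_j$.
\end{lemma}

\begin{proof}
In each slot, the sum of $u(b_c)$ over the transmitting clients is at most $h\kappa_j$. If they all have bandwidth $b$, it is at most $u(b)\lfloor B_j/b\rfloor\le\kappa_j$. Average over $T$ slots, where $T$ is a multiple of all the laxities. Client $c$ transmits in at least $T/w_c$ of them.
\end{proof}

For SA the lower bound holds against more protocols. Call a randomized protocol \emph{$(\alpha,\beta)$-relaxed} if there is a constant $A\ge0$ such that, on every fixed input, $\Ex[S]\le\alpha\,\OPT+A$ at the end, and the expected total weight moved is at most $\beta$ times the total weight departed. For fixed $\Delta$, conditions~\eqref{eq:use} and~\eqref{eq:move} imply this.

\begin{lemma}\label{lem:rand}
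Fix the station types of SA, a ratio $0<\alpha<h$ and a constant $\beta$. Suppose that either weights are arbitrary, or $r_c=f(w_c)$ for a function $f$ that is not $\Theta(1/w)$. Then there is a finite set of triples $(b,w,r)$ such that no randomized protocol is $(\alpha,\beta)$-relaxed on the inputs made of these clients. With arbitrary weights, all laxities can be taken to be $1$.
\end{lemma}

\begin{proof}
Choose a type $j$ and bandwidths with $b_1+\dots+b_s\le B_j$ and $\gamma=\sum_iu(b_i)-\alpha\kappa_j>0$. Choose an integer $T\ge2$ and then $\lambda\ge1$ so that
\[
2s\alpha\kappa/T\le\gamma/3,\qquad 2\kappa\beta T^s/\lambda\le\gamma/3 .
\]
Take an ordered tree of depth $s$ in which every node at depth $i-1$ has $T^i$ children. Number its non-root nodes in postorder. Give each such node $v$ a laxity $w_v$ and a weight $r_v$ so that the numbers $g_v=w_vr_v$ satisfy $g_{v+1}\ge\lambda g_v$. With arbitrary weights, take $w_v=1$ and $r_v=\lambda^v$. With $r_v=f(w_v)$ this is possible because $wf(w)$ is unbounded or has infimum $0$.

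For a large integer $n$, the \emph{batch} of a node $v$ at depth $i$ consists of $nw_v$ clients $(b_i,w_v,r_v)$. It has weight $ng_v$ and harmonic tariff $nu(b_i)$. In round robin, it can be served by $n$ stations of type $j$, using bandwidth $b_i$ in each.

Choose a uniformly random path $v_0,v_1,\dots,v_s$ from the root to a leaf. In phase $i=1,\dots,s$, the batches of the children of $v_{i-1}$ arrive from left to right, up to and including that of $v_i$. After phase $s$, all batches depart except those of $v_1,\dots,v_s$. At the end, $\OPT\le n\kappa_j$.

Suppose that a protocol is $(\alpha,\beta)$-relaxed. Almost surely it moves nothing before the first departure. Let $Z_i$ be the set of stations active when phase $i$ begins. At most $2T^{i-1}$ batches have arrived by then, so the expected price of $Z_i$ is at most $2T^{i-1}\alpha\kappa n+A$.

Let $d_i$ be the harmonic tariff of the clients of batch $v_i$ that are placed in $Z_i$. Fix $v_1,\dots,v_{i-1}$ and the random bits of the protocol. The batch of a child is placed in the same way whether $v_i$ is that child or the last child. In the latter case all $T^i$ batches are present together, and they all have bandwidth $b_i$. By Lemma~\ref{lem:avg}(b), their clients in $Z_i$ have total tariff at most the price of $Z_i$. Averaging over $v_i$, and then over the choices we fixed, gives
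\[
\Ex[d_i]\le2\alpha\kappa n/T+A .
\]

At most $2T^s$ batches depart, and their nodes all precede $v_s$ in postorder. The departed weight is thus at most $2T^sng_{v_s}/\lambda$. Each $v_i$ has $g_{v_i}\ge g_{v_s}$, so a remaining client $c$ has $p^*(c)\le\kappa/w_c\le\kappa r_c/g_{v_s}$. The remaining clients that are ever moved therefore have expected total tariff at most $2\kappa\beta T^sn/\lambda\le n\gamma/3$.

A client of batch $v_i$ that was neither placed in $Z_i$ nor moved is in a station first activated in phase $i$. These sets of stations are disjoint for different $i$. By Lemma~\ref{lem:avg}(b), the price of each set is at least the tariff of those clients. Hence
\[
\Ex[S]\ge n\sum_iu(b_i)-\sum_i\Ex[d_i]-\frac{n\gamma}3\ge\alpha n\kappa_j+\frac{n\gamma}3-sA .
\]
For large $n$ this exceeds $\alpha n\kappa_j+A$, so the guarantee fails for some fixed path.
\end{proof}

The last negative result holds in every station model. It shows that with $\beta<1$, a protocol cannot improve on giving each client its own station.

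\begin{lemma}\label{lem:beta}
If $p_0$ is not an $\alpha$-tariff and $\beta<1$, then $(\alpha,\beta)$ is not attainable.
\end{lemma}

\begin{proof}
Suppose that the pair is attainable with constant $C$. Let $\gamma$ be as in~\eqref{eq:thin}, and let $n$ be the least positive integer with $n\gamma>C(1+\log\Delta)$. Starting from an empty system, perform a thinning of order $n$ with clients of weight $\Delta$, and insert a flush after each of its departures. There are $O(1+\log\Delta)$ clients of weight $\Delta$, so Lemma~\ref{lem:flush} gives $F=O(1+\log\Delta)$. The credit never exceeds $\Delta+2F$, and $\beta(\Delta+2F)<\Delta$ for large $\Delta$. No client of weight $\Delta$ is then moved, and~\eqref{eq:thin} with $m=0$ contradicts~\eqref{eq:use}.
\end{proof}

\parhead{The optimal performance for SA}
Harmonic Reallocation meets both lower bounds at once.

\begin{theorem}\label{thm:sa}
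Fix any finite set of station types, and let weights be arbitrary. The pair $(\alpha,\beta)$ is attainable for SA if $\alpha>h$ and $\beta>1$. It is not attainable for SA if $\alpha<h$ or $\beta<1$. In particular, Harmonic Reallocation has $\beta=1+\varepsilon$ and
\[
S\le(1+\varepsilon)^2h\,\OPT+\kappa\Gamma,
\]
where
$\Gamma=|J|\,\bigl(1+\log_{1+\varepsilon}\frac{B}{b_{\min}}\bigr)(1+\log_{1+\varepsilon}w_{\max})(1+\log_{1+\varepsilon}\Delta)$.
\end{theorem}

\begin{proof}
In Harmonic Reallocation, the departure of $c$ moves at most one client, of weight less than $(1+\varepsilon)r_c$. By~\eqref{eq:round}, each client $c$ in a full station accounts for a price of
\[
\frac{\kappa_j}{kw}\le(1+\varepsilon)^2\frac{\kappa_j}{k_cw_c}=(1+\varepsilon)^2p^*(c).
\]
There are at most $\Gamma$ classes, so the usage on a set $I$ of clients satisfies
\begin{equation}\label{eq:hr}
S\le(1+\varepsilon)^2p^*(I)+\kappa\Gamma .
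\end{equation}
Lemma~\ref{lem:avg}(a) gives $p^*(I)\le h\,\OPT(I)$, which proves the upper bound.

Lemma~\ref{lem:rand} excludes $\alpha<h$. To exclude $\beta<1$, take an integer $w_{\max}>\alpha\kappa$. One station of capacity $B$ can serve $w_{\max}$ clients of laxity $w_{\max}$, and each of them has $p_0\ge1$. So $p_0$ is not an $\alpha$-tariff, and Lemma~\ref{lem:beta} applies.
\end{proof}

Finally, we show that the cost $1/w$ is exceptional. For identical stations it is, up to constant factors, the only function of the laxity for which the ratio $h_\infty$ can be beaten.

\begin{theorem}\label{thm:cost}
Let every client $c$ have weight $f(w_c)$.
\begin{enumerate}
\item If $f$ is not $\Theta(1/w)$, then $\alpha_f=h$ for every finite set of station types.
\item If $f(w)=\Theta(1/w)$ and the stations are identical, then $1.54278\le\alpha_f\le1.58889$.
\end{enumerate}
\end{theorem}

\begin{proof}
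Part 1 follows from Lemma~\ref{lem:rand} and the upper bound of Theorem~\ref{thm:sa}.

For part 2, inputs with laxity $1$ and no departures are instances of online bin packing. The lower bound of~\cite{BBDELlow} therefore applies, since for any fixed accuracy it uses sizes bounded away from zero. For the upper bound we analyze Lane Reallocation with $\varepsilon\le1$. Let $g^-\le wf(w)\le g^+$ for all $w$, where $g^->0$. Let $I$ be the clients present, $I_0$ the ghosts, and $I^+=I+I_0$.

Events occur only when an epoch ends. At that moment $p^*(I_0)>\varepsilon p^*(I)$, and the credit $\mathcal D$ is at least the weight of $I_0$. Processing the small ghosts moves weight at most $2\mathcal D$. Every client has $p^*(c)\le1/w_c$, and every large client has $p^*(c)\ge\theta/w_c$. So the large clients present have weight at most
\[
\frac{g^+}{\theta}\,p^*(I)\le\frac{g^+}{\varepsilon\theta}\,p^*(I_0)\le\frac{g^+}{\varepsilon\theta g^-}\,\mathcal D .
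\]
Thus~\eqref{eq:move} holds with $\beta=2+g^+/(\varepsilon\theta g^-)$, which does not depend on $b_{\min}$ or $w_{\max}$.

We now bound the usage after a step. The terms $O(1)$ may depend on $\varepsilon$, $f$, $b_{\min}$ and $w_{\max}$. Divide the small bandwidths into intervals according to $\lfloor1/b\rfloor$. Together with those of \textsc{Harmonic++}, this gives $O(1)$ intervals. For each interval $a$ that contains the bandwidth of some client of $I^+$, let $b_a$ be the smallest such bandwidth, and let $y_a$ be the sum of $1/w_c$ over these clients. By~\eqref{eq:round}, a large interval $a$ has at most $(1+\varepsilon)y_a+O(1)$ lanes.

Form a bin packing input $I'$ as follows. First list the lanes in order of creation, each as an item of size $b_a$, where $a$ is its interval. Then, for each small interval $a$ in turn, list $\lceil y_a\rceil$ items of size $b_a$. On the lanes, \textsc{Harmonic++} uses exactly the stations reserved for large clients, by (ii). The items of a small interval $a$ meet at least $y_a/\lfloor1/b_a\rfloor$ bins, and by (i) at most one of these contains an earlier item. These quantities sum to the harmonic tariff of the small clients of $I^+$. With~\eqref{eq:hr} we obtain
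\[
S\le(1+\varepsilon)^2\cdot\textsc{Harmonic++}(I')+O(1).
\]

Take an optimal assignment of $I^+$, regard each station in each slot as a bin, and average over time. This gives a fractional solution of the configuration linear program, of value $\OPT(I^+)$, that covers $y_a$ items of size $b_a$ for every $a$. Scaling it and rounding a basic solution, as in Lemma~\ref{lem:adv}, shows that $I'$ fits in $(1+\varepsilon)\OPT(I^+)+O(1)$ bins. By (iii),
\[
S\le(1+\varepsilon)^3(1.58889+\varepsilon)\,\OPT(I^+)+O(1).
\]
After every step, $p^*(I_0)\le\varepsilon p^*(I)\le2\varepsilon\,\OPT(I)$. Applying~\eqref{eq:hr} to $I_0$ gives $\OPT(I^+)\le\OPT(I)+\OPT(I_0)\le(1+8\varepsilon)\OPT(I)+O(1)$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\section{Conclusions and Future Work}

For deterministic protocols with arbitrary weights and a logarithmic additive term, we have shown that departure-paid reallocation and bounded space have the same optimal ratio in every station model. For weighted SA, this threshold is approached by a protocol that classifies the clients and moves at most one of them per departure.

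Several questions remain. For the cost $1/w$ the exact ratio is still open, and we do not know whether it equals the optimal ratio of online bin packing. The proof of Theorem~\ref{thm:main} uses both determinism and the expiry of credit. Lemma~\ref{lem:rand} removes these assumptions for SA, and it is open whether the equivalence has a randomized or amortized form in general. We have also assumed an unlimited supply of stations, so the question in~\cite{HMRW} of serving as many clients as possible with limited resources is not addressed here.

\end{document}
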